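\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\leaves}{\mathcal L}
\newcommand{\vv}{\mathbf v}
\newcommand{\ww}{\mathbf w}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Pruning Performs Chaining: Minimax Regret of\\ Aggregated Mondrian Forests on Individual Sequences}
\author{Claude}
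\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated Mondrian Forests (AMF) predict by exponential weighting of all the prunings of a random tree. They are known to compete with piecewise constant functions on every data sequence, and to estimate a H\"older regression function at nearly the minimax rate from i.i.d.\ data. We ask how well they compete with H\"older functions on an arbitrary sequence. For smoothness $\beta\leq 1$ in dimension $d$, the usual approximation argument gives a regret of about $n^{d/(d+\beta)}$, polynomially worse than that of algorithms built on chaining. We prove that AMF, with no modification, attains the minimax regret $\max(n^{d/(d+2\beta)},n^{1-\beta/d})$, up to a constant when $d>2\beta$ and up to logarithmic factors otherwise. This follows from a deterministic Dudley integral bound that holds for context tree weighting on any tree and against any function. The result covers the square loss, and also the logarithmic loss against conditional probabilities with H\"older square roots, for which we know of no earlier efficient algorithm with these rates. On a dyadic tree, it gives locally adaptive regret bounds at a cost of $O(\log n)$ operations per round.
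\end{abstract}

\section{Introduction}

We study online supervised learning on \emph{individual sequences}, where nothing is assumed about the way the data are generated. At each round $t=1,\dots,n$, a forecaster receives $x_t\in[0,1]^d$, issues a prediction $\wh f_t(x_t)\in\wh\Y$, and then sees the label $y_t\in\Y$. For a loss $\ell$, its \emph{regret} against a function $g:[0,1]^d\to\wh\Y$ is
\[
\Reg_n(g)=\sum_{t=1}^n\ell(\wh f_t(x_t),y_t)-\sum_{t=1}^n\ell(g(x_t),y_t).
\]

\citet{amf} introduced the AMF algorithm and gave two kinds of guarantee for it. On every sequence, its regret is small against functions that are constant on the cells of a small pruning of a Mondrian tree. On i.i.d.\ data whose regression function is $\beta$-H\"older, its risk is nearly minimax. The question of this paper lies between the two: \emph{what is the regret of AMF against H\"older functions on an arbitrary sequence?}

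There is a good reason to expect a suboptimal answer. Replacing $g$ by a constant on cells of side $h$ costs $nh^{2\beta}$ in the well-specified model. On an arbitrary sequence it can cost $nh^\beta$, because the residuals may be correlated with the approximation error. Adding about $h^{-d}$ for learning the constants gives $n^{d/(d+\beta)}$, whereas the minimax regret is of order $\max(n^{d/(d+2\beta)},n^{1-\beta/d})$ up to logarithms \citep{rs14}. For Lipschitz functions on an interval, these rates are $n^{1/2}$ and $n^{1/3}$. The known efficient algorithms that close this gap use \emph{chaining}: they learn small corrections at many scales and add them up. AMF only averages histograms.

We show that AMF reaches the minimax rates all the same. Our contributions are the following.
\begin{itemize}
\item Exponential weighting of the prunings of any tree satisfies a \emph{chaining bound} against every function $g$ (Theorem~\ref{thm:chain}). In the Dudley integral, the entropy of a class is replaced by the size of the smallest pruning on whose cells this particular $g$ oscillates by at most $\eps$.
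\item AMF attains the \emph{minimax regret} over H\"older classes, without knowing the horizon, the smoothness or the dimension of the set in which the features lie (Theorem~\ref{thm:holder}). No logarithmic factor is lost when this dimension exceeds $2\beta$, and the sequence may be chosen with full knowledge of the trees. Against such sequences, no single histogram improves on $n^{d/(d+\beta)}$ (Proposition~\ref{prop:lower}).
\item The same results hold for the \emph{logarithmic loss} with any finite number of classes, when smoothness is measured on the square roots of the probabilities. The probabilities may vanish. To our knowledge, these rates were previously available only through non-constructive arguments, and with additional logarithmic factors \citep{jpr}.
\item On a dyadic tree, the algorithm adapts to \emph{local} smoothness with $O(\log n)$ operations per round (Theorem~\ref{thm:dyadic}). The locally adaptive algorithm of \citet{lgw} uses about $\sqrt n\log^2 n$ operations per round and requires a Lipschitz loss.
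\end{itemize}

\subsection{Tree partitions and the Mondrian process}

A \emph{tree partition} $\Pi$ is a finite or infinite rooted tree in which each node has zero or two children, together with a cell $C_\vv\subseteq[0,1]^d$ for each node $\vv$. The cell of the root is $[0,1]^d$, and the cells of two siblings partition that of their parent. A \emph{subtree rooted at $\vv$} is obtained from $\{\vv\}$ by finitely many steps, each of which adds both children of a current leaf. A \emph{pruning} is a subtree $\T$ rooted at the root. We write $|\T|$ for its number of nodes and $\leaves(\T)$ for its set of leaves.

The \emph{Mondrian process} \citep{royteh} is the following infinite random tree partition. A box $C=\prod_jC^j$ lives for an exponential time of rate $|C|=\sum_j|C^j|$. It is then cut along a coordinate $j$ drawn with probability $|C^j|/|C|$, at a uniform point of $C^j$, and the two halves evolve independently. The cells alive at time $\lambda$ form a partition $\Pi_\lambda$ of the cube.

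\subsection{Aggregation over prunings}
\label{sec:algo}

We treat the two settings of \citet{amf} together. Each comes with a constant $\kappa$ and a map $\phi$ on predictions.

\paragraph{Regression.} Here $\Y=\wh\Y=[-1,1]$ and $\ell(a,y)=(a-y)^2$; other bounded ranges follow by rescaling. The prediction $\wh y_{\vv,t}$ of node $\vv$ is the mean of the labels that fell in $C_\vv$ before round $t$, or $0$ if there are none. We set $\eta=1/8$, $\kappa=1$ and $\phi(a)=a$.

\paragraph{Classification.} Here $\Y=\{1,\dots,K\}$ with $K\geq2$, predictions are probability vectors, and $\ell(a,y)=-\log a(y)$. Each node runs the Krichevsky--Trofimov forecaster: having seen $m$ labels, of which $m_y$ equal $y$, it gives probability $(m_y+1/2)/(m+K/2)$ to $y$. We set $\eta=1$, $\kappa=K$ and $\phi(a)=(\sqrt{a(y)})_{y\in\Y}$.

\medskip
In both settings, we measure the distance between predictions by
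\[
\rho(a,a')=\|\phi(a)-\phi(a')\|_\infty\leq2 .
\]
A pruning $\T$ predicts $\wh y_{\T,t}(x)=\wh y_{\vv,t}$, where $\vv$ is its leaf containing $x$. The \emph{aggregated tree} on $\Pi$ predicts
\begin{equation}
\label{eq:agg}
\wh f_t(x)=\frac{\sum_\T w_t(\T)\,\wh y_{\T,t}(x)}{\sum_\T w_t(\T)},
\qquad
w_t(\T)=\pi(\T)\exp\Big(-\eta\sum_{t'<t}\ell(\wh y_{\T,t'}(x_{t'}),y_{t'})\Big).
\end{equation}
The prior $\pi$ is the law of the pruning obtained by splitting each node with probability $1/2$, whenever it has children in $\Pi$. In particular $\pi(\T)\geq2^{-|\T|}$. Context tree weighting \citep{ctw,hs} computes \eqref{eq:agg} exactly along a single path of the tree.

AMF is the average of $M\geq1$ aggregated trees built on independent Mondrian processes. This is the algorithm of Sections~2 and~3 of \citet{amf}. We do not consider the variant of their Section~4, which deletes the splits that create empty cells.

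\subsection{Related previous works}

\paragraph{Single-scale approximation.} Aggregating over a net of the comparison class \citep{vovk}, or running a local learner in each ball of a cover of the features \citep{hm}, gives the exponent $d/(d+1)$ for Lipschitz functions under the square loss. \citet{kcb} aggregate local means over the prunings of a hierarchical net, which is close in spirit to AMF. Their analysis compares with one pruning matched to the comparator, and yields the same exponent.

\paragraph{Algorithmic chaining.} The minimax rates for the square loss are due to \citet{rs14}. \citet{gg} and \citet{cggg} turned chaining into algorithms. \citet{lgw} made such an algorithm parameter-free and locally adaptive, by aggregating over the prunings of a tree each of whose nodes hosts about $\sqrt n$ chaining forecasters; see \citet{lgw2} for Besov classes. These last two works cover general convex Lipschitz losses, which we do not. For the square loss, our results show that one running mean per node is enough.

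\paragraph{Dynamic regret.} The closest precedent for this phenomenon that we know of is due to \citet{bw}. For curved losses, they show that an algorithm that competes with constants on every time interval has nearly optimal regret against comparator sequences of bounded total variation. Their proof uses the optimality conditions of the best comparator on the time axis. Ours applies to each comparator separately and to any nested family of partitions.

\paragraph{Logarithmic loss.} The chaining bound of \citet{cl01} uses a metric on log-probabilities, which degenerates near zero. \citet{bfr} obtained single-scale bounds without this restriction. \citet{jpr} bounded the minimax regret, up to logarithmic factors, by a Dudley integral for the distance $\rho$. They work with the value of the game and give no efficient forecaster. We follow them in chaining square roots of probabilities, and we follow \citet{rs14} in keeping a negative quadratic term alongside the chain.

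\subsection{Organization of the paper}

Section~\ref{sec:chain} states the chaining bound for a general tree. Section~\ref{sec:rates} derives the rates of AMF and gives lower bounds. Section~\ref{sec:dyadic} deals with local adaptivity and running time. We conclude in Section~\ref{sec:conclusion}, and all proofs are in Section~\ref{sec:proofs}.

\section{A chaining bound for aggregation over prunings}
\label{sec:chain}

In this section the tree partition $\Pi$, the sequence $(x_t,y_t)_{t\leq n}$ and the comparator $g:[0,1]^d\to\wh\Y$ are fixed and arbitrary. Let $n_\vv$ be the number of rounds $t\leq n$ with $x_t\in C_\vv$.

\begin{definition}
A node $\ww$ is \emph{$\eps$-rough} if $\rho(g(x_t),g(x_{t'}))>\eps$ for some $x_t,x_{t'}\in C_\ww$. The \emph{pruning number} $N_\vv(\eps)$ is the least number of leaves of a subtree rooted at $\vv$ that has no $\eps$-rough leaf, or $+\infty$ if there is no such subtree.
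\end{definition}

The parent of a rough node is rough. Hence the optimal subtree splits exactly the $\eps$-rough nodes at or below $\vv$, and it grows as $\eps$ decreases. The price of learning $k$ constants from $n$ points is of order
\[
H_n(k)=k+k\log(1+n/k).
\]
This function of $k$ is increasing and concave, and $H_n(ak)\leq aH_n(k)$ for $a\geq1$. For a nonincreasing function $N:(0,\infty)\to[1,\infty]$, let
\begin{equation}
\label{eq:psi}
\Psi_n(N)=\inf_{\substack{0<\alpha\leq\gamma\\ N(\alpha)<\infty}}
\Big\{n\alpha+n\gamma^2+H_n(N(\gamma))+\sqrt n\int_\alpha^\gamma\sqrt{H_n(N(\eps))}\,d\eps\Big\}.
\end{equation}

\begin{theorem}
\label{thm:chain}
In both settings, for every tree partition, every sequence, every $g$ and every pruning $\T$, the aggregated tree \eqref{eq:agg} satisfies
\[
\Reg_n(g)\leq102\,\kappa\sum_{\vv\in\leaves(\T)}\Psi_{n_\vv}(N_\vv).
\]
In particular, $\Reg_n(g)\leq102\,\kappa\,\Psi_n(N_{\mathrm{root}})$.
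\end{theorem}

Taking $\alpha=\gamma$ in \eqref{eq:psi} gives back the single-scale bound. The gain comes from paying the linear approximation error only at the fine scale $\alpha$, and the full price of the pruning only at the coarse scale $\gamma$.

The mechanism is as follows. A smooth $g$ can do much better than its own cell averages only if the labels are correlated with its details at some finer scale. The gain of $g$ is then linear in that correlation, with a small coefficient, since the details of $g$ are small. The histogram at that scale is free to fit the labels with any amplitude, and its gain is quadratic in the correlation. So either the correlation is too small to matter, or the finer histogram gains enough to pay for itself. Accordingly, the proof compares the algorithm with a pruning whose resolution depends on the \emph{labels}, and not only on $g$.

\section{Minimax rates for AMF}
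\label{sec:rates}

\subsection{Pruning numbers of a Mondrian tree}

Mondrian cells can be long and thin, but on average only boundedly many of them appear at a given location and scale. Below, diameters are taken in the norm $\|\cdot\|_\infty$, and a \emph{dyadic cube} is a closed cube of the regular grid of $[0,1]^d$ with side $h\in\{1,\frac12,\frac14,\dots\}$.

\begin{proposition}
\label{prop:geometry}
For a dyadic cube $Q$ of side $h$, let $Z_Q$ be the number of nodes $\vv$ of the Mondrian process such that $C_\vv\cap Q\neq\varnothing$ and $h/2<\diam C_\vv\leq h$. Then $\E[Z_Q]\leq c_d:=7d^2\,2^d\,d!$.
\end{proposition}

Fix a set $\X\subseteq[0,1]^d$ and a class $\G$ of functions $\X\to\wh\Y$. Let $\D(\eps)$ be the set of dyadic cubes $Q$ for which there exist $g\in\G$, $x\in Q\cap\X$ and $x'\in\X$ with
\[
\|x-x'\|_\infty\leq\mathrm{side}(Q)\qquad\text{and}\qquad\rho(g(x),g(x'))>\eps .
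\]
To state the rates, we put $l_n=1+\log(1+n)$ and, for $\Lambda,p>0$,
\[
r_n(\Lambda,p)=
\begin{cases}
(n\Lambda^2)^{p/(p+2)}\,l_n^{2/(p+2)}&\text{if }p<2,\\
\Lambda\sqrt n\;l_n^{3/2}&\text{if }p=2,\\
\Lambda\,n^{1-1/p}&\text{if }p>2.
\end{cases}
\]

\begin{proposition}
\label{prop:class}
Assume that $|\D(\eps)|\leq A(\Lambda/\eps)^p$ for all $\eps>0$. For every $n\geq1$ and every number of trees, there is a random variable $U_n$, which is a function of the Mondrian processes alone, such that AMF satisfies $\Reg_n(g)\leq U_n$ for all sequences in $(\X\times\Y)^n$ and all $g\in\G$, and
\[
\E[U_n]\leq c\,\kappa\,\big(l_n+r_n(\Lambda,p)\big).
\]
The constant $c$ depends only on $A$, $p$ and $d$.
\end{proposition}

We write such a conclusion as a bound on $\E\sup\Reg_n(g)$, the supremum being over sequences and comparators. Since the supremum is inside the expectation, the bound holds against adaptive adversaries, including those that see the trees.

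\subsection{Adaptive minimax regret}

For $\beta\in(0,1]$ and $L>0$, let $\mathcal C^\beta(L)$ be the class of functions $g:\X\to\wh\Y$ such that $\rho(g(x),g(x'))\leq L\|x-x'\|_\infty^\beta$ on $\X$. In regression, this is the usual H\"older ball. In classification, it contains the softmax of any $K$ scores that are $\beta$-H\"older with constant $L$, however large these scores are. It also contains conditional probabilities that vanish on parts of $\X$.

\begin{theorem}
\label{thm:holder}
Assume that $\X$ meets at most $Ah^{-s}$ dyadic cubes of each side $h$, for some $A,s>0$. In both settings, for all $\beta\in(0,1]$, $L>0$ and $n\geq1$, AMF satisfies
\[
\E\Big[\sup_{(\X\times\Y)^n}\ \sup_{g\in\mathcal C^\beta(L)}\Reg_n(g)\Big]\leq c\,\kappa\,l_n+c\,\kappa
\begin{cases}
(nL^2)^{s/(s+2\beta)}\,l_n^{2\beta/(s+2\beta)}&\text{if }s<2\beta,\\
L\sqrt n\;l_n^{3/2}&\text{if }s=2\beta,\\
L\,n^{1-\beta/s}&\text{if }s>2\beta,
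\end{cases}
\]
where $c$ depends only on $A$, $s$, $\beta$ and $d$. For $\X=[0,1]^d$, one can take $A=1$ and $s=d$.
\end{theorem}

The algorithm uses none of $n$, $L$, $\beta$, $s$ or $\X$. By online to batch conversion \citep[Lemma~2]{amf}, the same bound divided by $n$ controls the excess risk over $\mathcal C^\beta(L)$ for i.i.d.\ data, with no assumption on the law of $y$ given $x$.

Since pruning numbers are attached to one comparator, they also capture functions whose roughness is concentrated in unknown places.

\begin{corollary}
\label{cor:other}
In both settings, AMF satisfies the following bounds for each fixed $g$.
\begin{enumerate}
\item[(i)] Let $d<q<\infty$. If each coordinate of $\phi\circ g$ is continuous on $[0,1]^d$ and has a weak gradient of $L^q$ norm at most $L$, then
\[
\E\sup_{([0,1]^d\times\Y)^n}\Reg_n(g)\leq c\,\big(l_n+r_n(L,d)\big),
\]
where $c$ depends only on $d$, $q$ and $\kappa$.
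\item[(ii)] If $d=1$, $x_t=t/n$ and $\sum_{t<n}\rho(g(x_t),g(x_{t+1}))\leq V$, then
\[
\E\sup_{\Y^n}\Reg_n(g)\leq c\,\kappa\,\big(l_n+n^{1/3}V^{2/3}l_n^{4/3}\big),
\]
where $c$ is a numerical constant.
\end{enumerate}
\end{corollary}

Part (i) gives the Lipschitz rate for functions that need only be $(1-d/q)$-H\"older. Part (ii) recovers, up to logarithmic factors, the rate of \citet{bw} for the square loss. It also gives this rate for the logarithmic loss, whose gradients are unbounded, with the path length measured on square roots.

\subsection{Lower bounds}

The first part of the next statement is a standard construction \citep[see][]{rs14,jpr}, which we prove for completeness. The second part shows that the choice between resolutions is needed even when $\beta$ is known.

\begin{proposition}
\label{prop:lower}
Let $\X=[0,1]^d$ and $\beta\in(0,1]$. In both settings, there is $c>0$ depending only on $d$ such that the following holds for all $n\geq1$.
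\begin{enumerate}
\item[(i)] For every possibly randomized forecaster, there are a sequence and $g\in\mathcal C^\beta(1)$ with $\E\,\Reg_n(g)\geq c\max(n^{d/(d+2\beta)},n^{1-\beta/d})$.
\item[(ii)] For every partition of $[0,1]^d$, there are a sequence and $g\in\mathcal C^\beta(1)$ for which the histogram that runs the node forecaster in each cell has $\Reg_n(g)\geq c\,n^{d/(d+\beta)}$.
\end{enumerate}
\end{proposition}

Thus AMF is minimax on the cube up to a constant factor whenever $d>2\beta$, which includes every $d\geq3$. In the remaining cases a logarithmic gap is left. Part (ii) contrasts with the i.i.d.\ setting, where a Mondrian tree with a well-chosen lifetime is already minimax \citep{mgs20} and aggregation serves only to find that lifetime.

\begin{remark}
In classification, the square root cannot be dropped from the definition of the class. For $K=2$ and Lipschitz \emph{probabilities}, the minimax regret is of order $n^{d/(d+1)}$ \citep{bfr}. AMF attains this rate too, up to a logarithmic factor, by the single-scale argument. Indeed, on a cell where each probability oscillates by at most $\delta$, the normalized coordinatewise maximum of $g$ loses at most $\log(1+K\delta)$ per round against $g$. By Proposition~\ref{prop:geometry}, a pruning with $O(\delta^{-d})$ leaves on average has cells of diameter at most $\delta$, and one takes $\delta=n^{-1/(d+1)}$.
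\end{remark}

\section{Local adaptivity and computational complexity}
\label{sec:dyadic}

The cost of one round of AMF is proportional to the depth needed to isolate $x_t$, which an adversary can make large. However, Theorem~\ref{thm:chain} holds for any tree, and our rates only involve prunings with about $n$ leaves. When the horizon is known, a shallow deterministic tree is therefore enough.

Let $D=d\lceil(\log_2n)/d\rceil$. The \emph{dyadic tree} halves its cells along the coordinates $1,\dots,d$ in cyclic order, and stops at depth $2D$. Its cells at depths divisible by $d$ are dyadic cubes, up to boundary conventions.

\begin{theorem}
\label{thm:dyadic}
In both settings, the forecaster \eqref{eq:agg} on the dyadic tree uses $O(\kappa(d+\log n))$ arithmetic operations per round. Let $\mathcal Q$ be any partition of $[0,1]^d$ into cubic cells of this tree of depth at most $D$. Let $h_Q$ be the side of $Q\in\mathcal Q$ and $n_Q$ the number of rounds with $x_t\in Q$. For every sequence, and every $g$ whose restriction to each $Q$ belongs to $\mathcal C^{\beta_Q}(L_Q)$,
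\[
\Reg_n(g)\leq\kappa\sum_{Q\in\mathcal Q}c(d,\beta_Q)\Big(l_{n_Q}+r_{n_Q}\big(L_Qh_Q^{\beta_Q},\,d/\beta_Q\big)\Big).
\]
\end{theorem}

For comparison, take $d=1$ and a common exponent $\beta>1/2$. For exp-concave Lipschitz losses, Theorem~2 of \citet{lgw} gives a regret of order $|\mathcal Q|+\sum_QL_Qh_Q^\beta\sqrt{n_Q}$. Since $r_n(\Lambda,p)\leq l_n+\Lambda\sqrt{nl_n}$ for $p<2$, Theorem~\ref{thm:dyadic} gives this bound up to logarithmic factors, both for the square loss and for the logarithmic loss. Table~\ref{tab:compare} summarizes the comparison.

\begin{table}[ht]
\centering
\small
\caption{Regret against H\"older classes, up to logarithmic factors, and time per round, for fixed $d$ and $K$.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Method & Loss & Regret & Time\\
\midrule
\citet{lgw}, Alg.~1 & convex, Lipschitz & $\max(\sqrt n,n^{1-\beta/d})$ & $\log n$\\
\citet{lgw}, Alg.~2 & exp-concave, Lipschitz & minimax, local & $\sqrt n\log^2n$\\
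\citet{jpr} & logarithmic & minimax & non-constructive\\
Theorem~\ref{thm:dyadic} & square, logarithmic & minimax, local & $\log n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

In AMF, aggregation over prunings was introduced to tune the resolution of a Mondrian tree. We have shown that it also does the work of chaining, so that the same algorithm is nearly minimax on well-specified i.i.d.\ data and on arbitrary sequences. The argument relies on the curvature of the square and logarithmic losses, and says nothing about the absolute loss. It is also limited to $\beta\leq1$. It would be natural to ask whether polynomial models in the nodes give an efficient minimax forecaster for the logarithmic loss at higher smoothness.

\section{Proofs}
\label{sec:proofs}

The results are proved in the order in which they were stated. We encode the label $y_t$ by $z_t\in\R^\kappa$: in regression $z_t=y_t$, and in classification $z_t$ is the indicator vector of $y_t$. Any average of the $z_t$ belongs to $\wh\Y$.

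\subsection{Proof of Theorem~\ref{thm:chain}}

We use three standard facts, stated as Lemmas~4--6 in \citet{amf}; see also \citet{plg}. On every sequence:
\begin{itemize}
\item the cumulative loss of \eqref{eq:agg} exceeds that of a pruning $\T'$ by at most $\eta^{-1}\log(1/\pi(\T'))$, hence by at most $\eta^{-1}|\T'|\log2$;
\item over $m\geq1$ rounds, the running mean has regret at most $8(1+\log m)$ against any constant;
\item over $m\geq1$ rounds, the Krichevsky--Trofimov forecaster has regret at most $\frac{K-1}2\log(4m)$ against any constant.
\end{itemize}

\begin{lemma}
\label{lem:cost}
Let $\T'$ be obtained from a pruning $\T$ by attaching to each leaf $\vv$ a subtree with $k_\vv$ leaves. Let $\mu_t$ be the average of $z_{t'}$ over the rounds $t'\leq n$ such that $x_{t'}$ and $x_t$ lie in the same leaf of $\T'$. Then
\[
\sum_{t=1}^n\ell(\wh f_t(x_t),y_t)\leq\sum_{t=1}^n\ell(\mu_t,y_t)+20\kappa\sum_{\vv\in\leaves(\T)}H_{n_\vv}(k_\vv).
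\]
\end{lemma}

\begin{proof}
We have $|\T'|\leq2\sum_\vv k_\vv$, so $\eta^{-1}|\T'|\log2\leq12\sum_\vv k_\vv$. In both settings, the regret of the node forecaster in a leaf $\ww$ of $\T'$ is at most $8\kappa(1+\log(1+n_\ww))$. By concavity of the logarithm, the sum of these bounds over the $k_\vv$ leaves below $\vv$ is at most $8\kappa H_{n_\vv}(k_\vv)$. We conclude using $k_\vv\leq H_{n_\vv}(k_\vv)$.
\end{proof}

The next two lemmas will be applied inside one leaf of $\T$, so we temporarily index the rounds that fall in this leaf by $1,\dots,n$, with $n\geq1$. Let $\mathcal P_0,\dots,\mathcal P_m$ be successively finer partitions of $\{1,\dots,n\}$, and let $\mathcal P_{m+1}$ be the partition into singletons. We equip $\R^{n\times\kappa}$ with the Euclidean inner product and norm. Let $P_j$ be the orthogonal projection that averages over each block of $\mathcal P_j$. With $\phi$ applied round by round, set
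\[
\mu_j=P_jz,\qquad u_j=\phi(\mu_j),\qquad f=(\phi(g(x_t)))_{t\leq n},
\]
\[
F_j=\sum_{t}\ell(\mu_{j,t},y_t),\qquad G=\sum_t\ell(g(x_t),y_t).
\]
We may assume $G<\infty$, since otherwise Theorem~\ref{thm:chain} is trivial. We suppose that, for $0\leq j\leq m$,
\begin{equation}
\label{eq:osc}
\|f_t-f_{t'}\|_\infty\leq\eps_j\quad\text{whenever $t$ and $t'$ lie in the same block of }\mathcal P_j .
\end{equation}
The first lemma says that $g$ can beat a histogram only if some finer histogram differs from it.

\begin{lemma}
\label{lem:one}
Under \eqref{eq:osc}, for every $J\in\{0,\dots,m\}$,
\[
F_J-G\leq-\|u_J-f\|^2+4\sqrt{\kappa n}\sum_{j=J+1}^{m+1}\eps_{j-1}\|u_j-u_J\|.
\]
\end{lemma}

\begin{proof}
Define the residual $\xi=z-\mu_J$ in regression. In classification, define $\xi=(z-\mu_J)/u_J$ entrywise, with the value $0$ on the entries where $u_J=0$. In both cases $P_J\xi=0$, because $u_J$ is constant on the blocks of $\mathcal P_J$.

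\emph{Step 1: a quadratic bound.} We claim that
\begin{equation}
\label{eq:quad}
F_J-G\leq2\langle\xi,f-u_J\rangle-\|f-u_J\|^2 .
\end{equation}
In regression this is an identity. In classification, fix $t$ and write $a=\mu_{J,t}$, $b=g(x_t)$ and $\omega=\sum_y\sqrt{a(y)b(y)}$. Note that $a(y_t)>0$. We have
\[
\langle\xi_t,\sqrt b-\sqrt a\rangle=\sqrt{b(y_t)/a(y_t)}-\omega,\qquad\|\sqrt b-\sqrt a\|^2=2-2\omega .
\]
So round $t$ contributes $2(\sqrt{b(y_t)/a(y_t)}-1)$ to the right-hand side of \eqref{eq:quad}. It contributes $\log(b(y_t)/a(y_t))$ to the left-hand side, and $\log x\leq2(\sqrt x-1)$.

\emph{Step 2: decomposition over scales.} Let $\Delta_j=P_jf-P_{j-1}f$. Each entry of $\Delta_j$ is a difference of two averages of values taken by $f$ on one block of $\mathcal P_{j-1}$, so it is at most $\eps_{j-1}$ in absolute value. The residual $\xi$ is orthogonal to $u_J$ and to $P_Jf$. Since $P_{m+1}f=f$ and $P_j\Delta_j=\Delta_j$, we get
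\begin{equation}
\label{eq:scales}
\langle\xi,f-u_J\rangle=\sum_{j=J+1}^{m+1}\langle P_j\xi,\Delta_j\rangle\leq\sum_{j=J+1}^{m+1}\eps_{j-1}\|P_j\xi\|_1,
\end{equation}
where $\|\cdot\|_1$ is the sum of the absolute values of the entries.

\emph{Step 3: the averaged residuals.} It remains to show that, for $j>J$,
\begin{equation}
\label{eq:l1}
\|P_j\xi\|_1\leq2\sqrt{\kappa n}\,\|u_j-u_J\| .
\end{equation}
In regression $P_j\xi=u_j-u_J$, and the Cauchy--Schwarz inequality applies. In classification, let $I$ be the set of entries where $u_J>0$. Then $P_j\xi$ vanishes outside $I$, and on $I$ it equals
\[
\frac{\mu_j-\mu_J}{u_J}=(u_j-u_J)\Big(1+\frac{u_j}{u_J}\Big).
\]
The ratio $u_j/u_J$ can be large, but its square has mean one. Indeed, $P_J\mu_j=\mu_J$ gives $\sum_I\mu_j/\mu_J=|I|\leq Kn$. Hence the Euclidean norm of $1+u_j/u_J$ on $I$ is at most $2\sqrt{Kn}$, and \eqref{eq:l1} follows again from the Cauchy--Schwarz inequality.

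Combining \eqref{eq:quad}, \eqref{eq:scales} and \eqref{eq:l1} proves the lemma.
\end{proof}

We now choose the level $J$. The rule is reminiscent of the method of \citet{lepski}, but it is used only in the analysis and is allowed to depend on $g$.

\begin{lemma}
\label{lem:select}
Assume \eqref{eq:osc} with $\eps_j=2^{-j}\gamma$. For any nonnegative numbers $\pen_0,\dots,\pen_m$, there is $J\in\{0,\dots,m\}$ such that
\[
F_J+\pen_J-G\leq\pen_0+32\kappa n\gamma^2+4\sqrt{2\kappa n}\sum_{j=1}^m\eps_{j-1}\sqrt{\pen_j}+4\sqrt{2\kappa}\,n\eps_m .
\]
\end{lemma}

\begin{proof}
Let $R_j=\|u_j-f\|$. Let $J$ be the largest $j\in\{1,\dots,m\}$ with $R_j^2\geq2\pen_j$, and let $J=0$ if there is none. In either case,
\[
\pen_J\leq\pen_0+R_J^2/2 .
\]
For $J<j\leq m$, the maximality of $J$ gives $\|u_j-u_J\|\leq R_j+R_J\leq\sqrt{2\pen_j}+R_J$. Moreover, $\|u_{m+1}-u_J\|^2\leq2n$. In regression this holds because $\|z-P_Jz\|^2\leq\|z\|^2\leq n$. In classification it holds because two nonnegative unit vectors are at squared distance at most $2$. Since $\sum_{j\geq1}\eps_{j-1}\leq2\gamma$, Lemma~\ref{lem:one} gives
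\[
F_J+\pen_J-G\leq\pen_0-\frac{R_J^2}2+4\sqrt{\kappa n}\Big(2\gamma R_J+\sum_{j=1}^m\eps_{j-1}\sqrt{2\pen_j}+\eps_m\sqrt{2n}\Big).
\]
Finally, $-R^2/2+8\gamma\sqrt{\kappa n}\,R\leq32\kappa n\gamma^2$ for every $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Fix a leaf $\vv$ of $\T$ with $n_\vv\geq1$, and $0<\alpha\leq\gamma$ with $N_\vv(\alpha)<\infty$. (If there is no such pair, the claimed bound is infinite.) Write $H(\eps)=H_{n_\vv}(N_\vv(\eps))$, which is nonincreasing. Let $\eps_j=2^{-j}\gamma$, and let $m$ be the smallest nonnegative integer with $\eps_m<4\alpha$. Then $\eps_m\geq\alpha$, and $\eps_{m+1}\geq\alpha$ if $m\geq1$.

For $j\leq m$, the optimal subtree in the definition of $N_\vv(\eps_j)$ induces a partition $\mathcal P_j$ of the rounds that fall in $C_\vv$. These partitions are nested and satisfy \eqref{eq:osc}. We apply Lemma~\ref{lem:select} with $\pen_j=20\kappa H(\eps_j)$. Since $\eps_{j-1}=4(\eps_j-\eps_{j+1})$,
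\[
\sum_{j=1}^m\eps_{j-1}\sqrt{H(\eps_j)}\leq4\int_\alpha^\gamma\sqrt{H(\eps)}\,d\eps .
\]
We obtain a subtree rooted at $\vv$, with $k_\vv=N_\vv(\eps_J)$ leaves, such that
\begin{multline*}
F_J+20\kappa H_{n_\vv}(k_\vv)-G\\
\leq\kappa\Big(20H(\gamma)+32n_\vv\gamma^2+16\sqrt{40\,n_\vv}\int_\alpha^\gamma\sqrt{H(\eps)}\,d\eps+16\sqrt2\,n_\vv\alpha\Big).
\end{multline*}
All four numerical constants are at most $102$. To a leaf with $n_\vv=0$ we attach the trivial subtree; its cost is $20\kappa H_0(1)=20\kappa$, while $\Psi_0(N_\vv)=1$. We now sum over the leaves of $\T$, apply Lemma~\ref{lem:cost}, and take the infimum over $(\alpha,\gamma)$ separately in each leaf.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:geometry} and~\ref{prop:class}, Theorem~\ref{thm:holder} and Corollary~\ref{cor:other}}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
Let $\mathcal J_\lambda$ be the partition of $[0,1]$ into intervals by a Poisson process of intensity $\lambda$. By Proposition~1 of \citet{mgs20}, the sides of the cell $C_\lambda(x)$ of $\Pi_\lambda$ containing a fixed point $x$ are independent, and the $j$-th side is distributed as the interval of $\mathcal J_\lambda$ containing $x_j$. For any function $\psi\geq0$ on boxes, we have $\sum_{C\in\Pi_\lambda}\psi(C)=\int\psi(C_\lambda(x))/\mathrm{vol}(C_\lambda(x))\,dx$. Therefore, for nonnegative measurable functions $\psi_1,\dots,\psi_d$ on intervals,
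\begin{equation}
\label{eq:product}
\E\sum_{C\in\Pi_\lambda}\prod_{j=1}^d\psi_j(C^j)=\prod_{j=1}^d\E\sum_{I\in\mathcal J_\lambda}\psi_j(I).
\end{equation}

Let $[a,a+h]$ be a side of $Q$. On average, $1+\lambda h$ intervals of $\mathcal J_\lambda$ meet it. If such an interval has length in $(h/2,h]$, then its left endpoint is $0$ or a Poisson point in $[a-h,a+h]$, and this endpoint is followed by a subinterval of $[0,1]$ of length $h/2$ that contains no Poisson point. The expected number of these intervals is thus at most $(1+2\lambda h)e^{-\lambda h/2}$.

Call a box \emph{counted} if it meets $Q$ and has diameter in $(h/2,h]$. By \eqref{eq:product} and a union bound over the direction of the longest side, the expected number of counted cells of $\Pi_\lambda$ is at most $2d(1+\lambda h)^de^{-\lambda h/2}$. Given $C_\vv$, the node $\vv$ is alive during a time of mean $1/|C_\vv|$, and $|C_\vv|\leq dh$ if $C_\vv$ is counted. Hence
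\[
\E[Z_Q]=\int_0^\infty\E\sum_{C\in\Pi_\lambda}|C|\,\mathbf 1(C\text{ is counted})\,d\lambda\leq2d^2\int_0^\infty(1+u)^de^{-u/2}\,du .
\]
The last integral is at most $\sqrt e\,2^{d+1}d!$, and $4\sqrt e\leq7$.
\end{proof}

The following lemma evaluates the Dudley integral.

\begin{lemma}
\label{lem:integral}
Let $n\geq1$, $A\geq1$ and $\Lambda,p>0$. Let $N$ be nonincreasing, with $N(2)=1$ and $N(\eps)\leq A\max(1,(\Lambda/\eps)^p)$ for all $\eps\geq\Lambda n^{-1/p}$. Then $\Psi_n(N)\leq c\,(l_n+r_n(\Lambda,p))$, where $c$ depends only on $A$ and $p$.
\end{lemma}

\begin{proof}
Put $\alpha=\Lambda n^{-1/p}$. Since $(n\Lambda^2)^{p/(p+2)}=n\alpha^{2p/(p+2)}$, we have $r_n(\Lambda,p)\geq n\min(\alpha,1)$ for every $p$. If $\alpha>1$, we take both parameters in \eqref{eq:psi} equal to $2$, which gives $\Psi_n(N)\leq6n+l_n$. Assume from now on that $\alpha\leq1$. We use this $\alpha$ in \eqref{eq:psi}, so that $n\alpha\leq r_n(\Lambda,p)$, together with some $\gamma\in[\alpha,\Lambda]$. On this range, $H_n(N(\eps))\leq AH_n((\Lambda/\eps)^p)$.

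\emph{Case $p\leq2$.} Let $b=(n\Lambda^2)^{p/(p+2)}l_n^{2/(p+2)}$, which is at most $r_n(\Lambda,p)$. Let $k=\max(1,b/l_n)$, which lies in $[1,n]$, and $\gamma=\Lambda k^{-1/p}$. Then
\[
n\gamma^2\leq b,\qquad H_n(N(\gamma))\leq Akl_n\leq A(l_n+b).
\]
The integral term is at most $\sqrt{Anl_n}\int_\alpha^\gamma(\Lambda/\eps)^{p/2}d\eps$. For $p<2$, this is at most $c\sqrt{n\gamma^2\cdot kl_n}\leq c(l_n+b)$. For $p=2$, it is at most $\sqrt{Anl_n}\,\Lambda\log(\gamma/\alpha)$, and $\gamma/\alpha\leq\sqrt n$.

\emph{Case $p>2$.} Let $w=\min(\alpha^{-1/2},n^{1/p})$ and $\gamma=\alpha w$, so that $n\gamma^2\leq n\alpha$. With $p'=(p+2)/2>2$, we have for $1\leq v\leq w$
\[
H_n(N(\alpha v))\leq A\,nv^{-p}\big(1+\log(1+v^p)\big)\leq c\,nv^{-p'} .
\]
The integral term is therefore at most a constant times $n\alpha\int_1^\infty v^{-p'/2}dv$, and this integral is finite. If $w=\alpha^{-1/2}$, then $H_n(N(\gamma))\leq cnw^{-2}=cn\alpha$. Otherwise $\gamma=\Lambda$, and $H_n(N(\gamma))\leq Al_n$.
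\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
Both losses are convex, so the regret of the forest is at most the average of the regrets of its trees. It suffices to consider one tree.

Take any sequence in $(\X\times\Y)^n$ and any $g\in\G$. Let $\ww$ be an $\eps$-rough node, with witnesses $x_t,x_{t'}\in C_\ww$. Let $h$ be the dyadic side with $h/2<\diam C_\ww\leq h$, and let $Q$ be a dyadic cube of side $h$ containing $x_t$. Then $Q\in\D(\eps)$, and $\ww$ is one of the nodes counted by $Z_Q$. The pruning number of the root is one plus the number of rough nodes, so
\[
N_{\mathrm{root}}(\eps)\leq\overline N(\eps):=1+\sum_{Q\in\D(\eps)}Z_Q .
\]
The function $\overline N$ is nonincreasing, satisfies $\overline N(2)=1$, and depends neither on the sequence nor on $g$. Proposition~\ref{prop:geometry} gives $\E\overline N(\eps)\leq1+c_dA(\Lambda/\eps)^p$, so Lemma~\ref{lem:integral} applies to $\E\overline N$.

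Choose a deterministic pair $(\alpha,\gamma)$ that attains $\Psi_n(\E\overline N)$ within a factor $2$. Let $U_n$ be $102\kappa$ times the expression in braces in \eqref{eq:psi}, evaluated at this pair and at $\overline N$. Theorem~\ref{thm:chain} gives $\Reg_n(g)\leq U_n$. Since $H_n$ and $\sqrt{H_n}$ are concave, Jensen's inequality gives $\E[U_n]\leq204\kappa\Psi_n(\E\overline N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
For $\G=\mathcal C^\beta(L)$, a cube of $\D(\eps)$ meets $\X$, and its side $h$ satisfies $Lh^\beta>\eps$. Summing $Ah^{-s}$ over these dyadic sides gives
\[
|\D(\eps)|\leq A(1-2^{-s})^{-1}(L/\eps)^{s/\beta}.
\]
We apply Proposition~\ref{prop:class} with $\Lambda=L$ and $p=s/\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
We apply Proposition~\ref{prop:class} with $\G=\{g\}$, and may assume $L,V>0$. For a dyadic cube $Q$ of side $h$, let $Q^+$ be the set of points of $[0,1]^d$ within distance $h$ of $Q$. This is a box with sides between $h$ and $3h$. For fixed $h$, almost every point lies in at most $3^d$ such boxes.

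(i) We count cubes as in the classical theory of adaptive approximation \citep{bs}. By Morrey's inequality, a coordinate $\psi$ of $\phi\circ g$ oscillates on $Q^+$ by at most $c\,h^{1-d/q}\|\nabla\psi\|_{L^q(Q^+)}$. Raising this to the power $q$ and summing over cubes and coordinates, we see that $\D(\eps)$ has at most $c\,h^{q-d}(L/\eps)^q$ cubes of side $h$. It also has at most $h^{-d}$ of them. Using the first bound for $h<\eps/L$ and the second for $h\geq\eps/L$ gives $|\D(\eps)|\leq c(L/\eps)^d$.

(ii) Take $\X=\{t/n:1\leq t\leq n\}$. An interval $Q\in\D(\eps)$ has side at least $1/n$, and the increments of $g$ between consecutive points of $\X\cap Q^+$ add up to more than $\eps$. There are at most $3V/\eps$ such intervals of each side, and at most $1+\log_2n$ possible sides. Thus $|\D(\eps)|\leq5Vl_n/\eps$, and we take $p=1$ and $\Lambda=Vl_n$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:lower} and Theorem~\ref{thm:dyadic}}

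\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use only two labels, identified with signs $\sigma=\pm1$. They are $\pm1$ in regression and the first two classes in classification. Let $\ell_0=1$ in regression and $\ell_0=\log2$ in classification.

Let $b\geq1$ be an integer with $k=b^d\leq n$, and let $a_1,\dots,a_k$ be the centers of the cubes of the grid of side $1/b$. For signs $e_1,\dots,e_k$ and $0<\delta\leq b^{-\beta}/4$, put
\[
\theta(x)=\delta\sum_{i=1}^ke_i\big(1-2b\|x-a_i\|_\infty\big)_+ .
\]
Then $|\theta|\leq1/4$ and $|\theta(x)-\theta(x')|\leq2\delta\min(1,b\|x-x'\|_\infty)\leq\|x-x'\|_\infty^\beta$. Let $g=\theta$ in regression and $g=(\frac{1+\theta}2,\frac{1-\theta}2,0,\dots,0)$ in classification. In both cases $g\in\mathcal C^\beta(1)$.

Suppose that all features are centers. Let $W_i$ be the sum of the signs observed at $a_i$, and choose $e_i$ so that $e_iW_i=|W_i|$. The loss of $g$ in one round is $1-2\sigma\theta+\theta^2$ in regression. In classification it is $\log2-\log(1+\sigma\theta)\leq\log2-\sigma\theta+\theta^2$. In both cases,
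\begin{equation}
\label{eq:gain}
\sum_{t=1}^n\ell(g(x_t),y_t)\leq n\ell_0-\delta\sum_{i=1}^k|W_i|+n\delta^2 .
\end{equation}

(i) Present the centers cyclically, so that each appears at least $n/(2k)$ times, with independent uniform signs. Any forecaster has expected cumulative loss at least $n\ell_0$. A sum of $m$ independent uniform signs has mean absolute value at least $\sqrt{m/2}$ by Khintchine's inequality, so $\E|W_i|\geq\frac12\sqrt{n/k}$. With $\delta=\frac14\min(b^{-\beta},\sqrt{k/n})$, inequality \eqref{eq:gain} shows that the expected regret is at least
\[
\tfrac12\delta\sqrt{nk}-n\delta^2\geq\tfrac14\delta\sqrt{nk}=\tfrac1{16}\min\big(k,\,b^{-\beta}\sqrt{nk}\big).
\]
Some realization of the signs gives at least this regret. The choices $b=\lfloor n^{1/(d+2\beta)}\rfloor$ and $b=\lfloor n^{1/d}\rfloor$ give the two rates.

(ii) Take $b=\lfloor n^{1/(d+\beta)}\rfloor$. Suppose first that the centers lie in $k$ distinct cells, and present them cyclically with the constant sign $+1$. A constant comparator has zero loss, while the histogram loses at least $\ell_0$ on its first visit to each cell. The regret is at least $k\ell_0\geq2^{-d}\ell_0\,n^{d/(d+\beta)}$.

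Otherwise, two centers share a cell. Present them alternately, the first with sign $+1$ and the second with sign $-1$. The incoming sign is never in strict majority among the past signs, so the node forecaster loses at least $\ell_0$ in every round. Here $\sum_i|W_i|=n$, and \eqref{eq:gain} with $\delta=b^{-\beta}/4$ gives a regret of at least $\frac3{16}nb^{-\beta}\geq\frac3{16}n^{d/(d+\beta)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyadic}]
Context tree weighting computes and updates \eqref{eq:agg} with $O(\kappa)$ operations at each node whose cell contains $x_t$ \citep{hs,amf}. There are $2D+1$ such nodes, and $D\leq d+\log_2n$.

The cubes of $\mathcal Q$ are the leaves of a pruning, to which we apply Theorem~\ref{thm:chain}. A cube with $n_Q=0$ contributes $\Psi_0=1=l_0$. Otherwise, let $\Lambda=L_Qh_Q^{\beta_Q}$ and $p=d/\beta_Q$, and let $\eps\geq\Lambda n_Q^{-1/p}$. Halve each side of $Q$ a number of times equal to
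\[
i=\max\big(0,\lceil\beta_Q^{-1}\log_2(\Lambda/\eps)\rceil\big).
\]
None of the resulting cells is $\eps$-rough. Moreover $i\leq\lceil(\log_2n_Q)/d\rceil$, so these cells have depth at most $D+di\leq2D$ and belong to the tree. Therefore
\[
N_Q(\eps)\leq2^{di}\leq2^d\max\big(1,(\Lambda/\eps)^p\big),
\]
and Lemma~\ref{lem:integral} with $A=2^d$ bounds the contribution of $Q$ as claimed.
\end{proof}

\end{document}
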